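# Oracle-Efficient Zooming for Contextual Bandits with Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic contextual bandits with a metric action space, Lipschitz rewards and an arbitrary policy class $\Pi$. In this setting, regret bounds that adapt to the zooming dimension were known only for algorithms whose running time is polynomial in $|\Pi|$ [12]. We obtain them with an algorithm that accesses $\Pi$ only through an optimization oracle and needs no realizability assumption. The algorithm explores a greedy list of policies, and can screen actions with the greedy exploration set of Gong and Zhang [10]. Its regret is governed by a new quantity, the average zooming number. Up to logarithmic factors, our bounds are never worse than those of [12], and for $p$-dimensional actions they can reduce $T^{(p+1)/(p+2)}$ to $\sqrt T$. We also prove a minimax lower bound and an instance-wise lower bound.

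## 1 Introduction

Many applications of contextual bandits ask for a dose or a system parameter, so the actions form a metric space. When nearby actions have similar rewards, every play carries side information about its neighbors. Without contexts, zooming algorithms use this information to attain regret $\tilde O(T^{(z+1)/(z+2)})$, where the zooming dimension $z$ measures only the near-optimal actions [6, 11].

Krishnamurthy, Langford, Slivkins and Zhang [12] extended zooming to arbitrary policy classes. As they point out, their algorithms are computationally inefficient. Efficient contextual bandit methods access the policies through an optimization oracle [1, 8], but on a discretized $p$-dimensional action space they give only the worst-case rate $T^{(p+1)/(p+2)}$. To our knowledge, it has remained open whether an oracle-efficient algorithm can zoom for an arbitrary policy class.

We answer this question affirmatively. An optional screening step in our algorithm uses an idea that Gong and Zhang [10] developed for feedback graphs. They scan the candidate arms in order of estimated gap and keep an arm only if no arm already kept reveals its reward. The size of the resulting set determines the amount of exploration, so the graph parameter appears only in the analysis. We apply this construction to the actions at one context, and our greedy list of policies resembles it in favoring small estimated gaps.

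Our contributions are the following.

1. We give an oracle-efficient algorithm with regret $\tilde O(T^{(z+1)/(z+2)}(\log|\Pi|)^{1/(z+2)})$, where the policy zooming dimension $z$ is unknown. It makes a sublinear number of oracle calls. With an additional screening step, it recovers both instance-dependent guarantees of [12], for Lipschitz regret and for smoothed regret, up to logarithmic factors.

2. We improve on those guarantees statistically. They require covering every action of every near-optimal policy, whereas we need a cover only on average. The improvement can be polynomial in $T$.

3. We show that the rate is minimax optimal. We also show that the average zooming number gives a lower bound for proper algorithms around each instance, once the policy class is slightly enlarged.

### 1.1 Related Work

Oracle-efficient contextual bandits with optimal regret begin with [1, 8]. Like the coordinate descent of [1], our algorithm repeatedly asks the oracle for a policy that is poorly explored relative to its estimated regret. Recent work treats adversarial losses [4] and first-order bounds [14], with polynomial dependence on the number of actions.

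For Lipschitz rewards, Slivkins [19] zooms in the joint space of contexts and actions and pays for the dimension of the contexts. Potfer and Perchet [17] refine the zooming bounds without contexts. Efficient methods for continuous actions use tree policies [13] or regression oracles [18, 22]. These methods assume realizability, and their bounds for smoothed regret are worst-case.

The closest work is [12]. Its algorithm maintains the set of surviving policies and solves a convex program over that set. An optimization oracle offers no direct way to restrict its search to the survivors. We avoid the restriction by using pessimistic value estimates, for which only the optimal policy has to be well explored.

Several of our tools are borrowed. The radius (2) is that of Mettu and Plaxton [15], and the associated weights appear in nearest-neighbor regression [2]. Lemma A.4 is in the spirit of online facility location [16], and we apply it context by context as in [21]. Pessimistic penalties that an oracle can optimize were used for offline learning in [20]. Computing candidate actions with an oracle follows [7, 9]. We do not rely on the regret theorems of [10].

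## 2 Problem Formulation

Let $(\mathcal A,d)$ be a metric space of diameter at most 1. In each of $T\ge2$ rounds, a context $x_t$ and a reward function $y_t:\mathcal A\to[0,1]$ are drawn i.i.d. from an unknown distribution. The learner sees $x_t$, plays $a_t$ and observes $y_t(a_t)$. Write $f(x,a)=\mathbb E[y_t(a)\mid x_t=x]$. All maps are assumed measurable.

**Assumption 2.1.** $|f(x,a)-f(x,a')|\le d(a,a')$ for all $x,a,a'$.

Let $\Pi$ be a finite set of maps from contexts to actions. Put $R(\pi)=\mathbb E f(x,\pi(x))$, fix $\pi^*\in\arg\max_\Pi R$, and let $\Delta(\pi)=R(\pi^*)-R(\pi)$. For a distribution $\mu$ on $\Pi$, put $\Delta(\mu)=\mathbb E_{\pi\sim\mu}\Delta(\pi)$. With $\mathcal H_{t-1}$ denoting the history, the regret is
$$Reg(T)=\sum_{t=1}^T\big(R(\pi^*)-\mathbb E[y_t(a_t)\mid\mathcal H_{t-1}]\big).$$
An algorithm is *proper* if it selects $\pi_t\in\Pi$ before seeing $x_t$ and plays $\pi_t(x_t)$.

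The learner has an **optimization oracle**. Given pairs $(x_s,g_s)$ with $g_s:\mathcal A\to\mathbb R$, it returns a policy maximizing $\sum_s g_s(\pi(x_s))$, breaking ties by a fixed rule. For finite $\mathcal A$ this is the oracle of [1]. Every $g_s$ that we use is an explicit function of the distances to finitely many actions.

Let $P(B,r)$ be the largest size of an *$r$-separated* subset of $B$, meaning one whose pairwise distances exceed $r$. Let $\Pi_\epsilon(x)=\{\pi(x):\Delta(\pi)\le\epsilon\}$, and fix $\kappa=2^{-15}$. We have not optimized constants.

**Definition 2.1.** Let $S$ map contexts to finite sets of actions. Its *distortion* under $\mu$ is $\mathbb E_{x,\pi\sim\mu}\,d(\pi(x),S(x))$, where $d(a,\emptyset)=\infty$. The *average zooming number* is
$$N(\epsilon)=\sup_{\mu:\,\Delta(\mu)\le\epsilon}\ \inf\big\{\mathbb E|S(x)|:\ S\text{ has distortion at most }2\kappa\epsilon\text{ under }\mu\big\}.$$
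The *screened* number $N^\circ(\epsilon)$ is defined in the same way, except that a pair $(x,\pi)$ contributes to the distortion only if $\operatorname{diam}\Pi_\epsilon(x)>\kappa\epsilon$ and $d(\pi(x),\Pi_\epsilon(x))\le\kappa\epsilon$.

Clearly $N\ge1$ and $N^\circ\le N$. Take $S(x)$ to be a maximal $\kappa\epsilon$-separated subset of $\Pi_\epsilon(x)$ when the diameter exceeds $\kappa\epsilon$, and empty otherwise. This gives
$$N^\circ(\epsilon)\le\mathbb E\big[P(\Pi_\epsilon(x),\kappa\epsilon)\,\mathbf 1\{\operatorname{diam}\Pi_\epsilon(x)>\kappa\epsilon\}\big].\tag{1}$$

When we write $\mathcal A\subset\mathbb R^p$, the metric comes from a norm and constants may depend on $p$.

## 3 Algorithm Design and Regret Analysis

### 3.1 Algorithm design

Algorithm 1 runs in epochs and halves its error in each. It has a *plain* and a *screened* version, both proper. The quantities that it uses are defined after it.

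> **Algorithm 1: Zooming with a greedy exploration list**
>
> **Input:** horizon $T$ and confidence $\delta\in(0,1)$. Set $L=\ln(4T|\Pi|/\delta)$, $\lambda=2^{-8}$ and $\hat R_1\equiv0$.
>
> **For** epochs $m=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $\epsilon_m=2^{1-m}$ and $\ell_m=\lceil2^{12}L/\epsilon_m\rceil$. Compute $\hat\pi_m=\arg\max_\Pi\hat R_m$ and write $\hat\Delta_m(\pi)=\hat R_m(\hat\pi_m)-\hat R_m(\pi)$. Start the list $Q=(\hat\pi_m)$.
> 2. *Test block.* Play $\hat\pi_m$ for $\ell_m$ rounds. Let $\hat V_Q$ be the empirical version of (3) on these contexts. Find a maximizer of $\hat V_Q(\pi)-\lambda\hat\Delta_m(\pi)$. If the maximum exceeds $\lambda\epsilon_m$, append the maximizer to $Q$ and repeat this step.
> 3. Let $G=\sum_{\pi\in Q}(\epsilon_m+\hat\Delta_m(\pi))$, counting repetitions. Append copies of $\hat\pi_m$ until $Q$ has length $k_m=\lceil G/\epsilon_m\rceil$.
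> 4. *Exploration block.* For $k_m\ell_m$ rounds, play an independent uniformly random entry of $Q$. Form $\hat R_{m+1}$ by (4).

**Adaptive to action sets.** In each epoch, a context is either *active* or *inactive*, and it has a region $U(x)$ of actions worth observing. In the plain version, every context is active and $U(x)=\mathcal A$.

The screened version runs the construction of [10] on the graph that joins actions within distance $r_m=2\kappa\epsilon_m$. It scans the policies with $\hat\Delta_m(\pi)\le\epsilon_m$ in order of estimated gap. It adds $\pi(x)$ to a set $C(x)$ unless that set already contains a neighbor of $\pi(x)$. Algorithm 2 in Appendix B does this with $|C(x)|+1$ oracle calls. There are two outcomes.

- If $|C(x)|\ge2$, then $x$ is active and $U(x)=\{a:d(a,C(x))\le r_m\}$.
- If $C(x)=\{c(x)\}$, then $x$ is inactive and $U(x)=\emptyset$.

**Adaptive to gaps.** Given a list $Q=(\pi_1,\dots,\pi_k)$, define the *observation radius* $\rho_Q(x,a)$ as the unique solution $\rho$ of
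$$\sum_{i=1}^k\big(\rho-d(a,\pi_i(x))\big)_+=1.\tag{2}$$
Denote the $i$-th summand by $w_i(x,a)$. It acts as the weight of a feedback edge from $\pi_i(x)$ to $a$. The radius lies in $[1/k,2]$, is 1-Lipschitz in $a$, and does not increase when the list grows. We measure how poorly $Q$ observes a policy by
$$V_Q(\pi)=\mathbb E\big[\rho_Q(x,\pi(x))\,\mathbf 1\{\pi(x)\in U(x)\}\big].\tag{3}$$
Step 2 therefore adds a policy that is not yet well observed, giving priority to small estimated gaps. The final list determines the length of the epoch.

**Adaptive to policy classes.** Suppose an exploration round has context $x$, plays entry $i$ and earns $y$. For every action $a$, define
$$\big(Y(a),\,u(x,a)\big)=\begin{cases}\big(k_m\,w_i(x,a)\,y,\ \ \rho_Q(x,a)\big)&\text{if $x$ is active},\\ \big(0,\ \ d(a,c(x))\big)&\text{if $x$ is inactive}.\end{cases}$$
Averaging over the rounds $t$ of the block, set
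$$\hat R_{m+1}(\pi)=\frac1{k_m\ell_m}\sum_t\big[Y_t(\pi(x_t))-4u(x_t,\pi(x_t))\big].\tag{4}$$
The penalty $u$ controls both the bias and the variance of $Y$. Both $\hat R_m$ and $\hat V_Q$ are sums over stored contexts, so each maximization in Algorithm 1 is one oracle call.

### 3.2 Regret analysis

We work on the event $\Gamma$ of Lemma A.1, which has probability at least $1-\delta$. The analysis maintains the one-sided invariant
$$\hat R_m(\pi^*)-\hat R_m(\pi)\ge\Delta(\pi)-\epsilon_m\qquad\text{for all }\pi\in\Pi.\tag{5}$$
Let $T_m$ be the number of rounds played in epoch $m$. Put $N_m=N(2\epsilon_m)$ for the plain version and $N_m=N^\circ(2\epsilon_m)$ for the screened version.

**Lemma 3.1 (Implicit optimization problem).** Assume $\Gamma$ and (5). Every round of epoch $m$ has regret at most $2\epsilon_m$, and
$$T_m\le2\ell_m\big(2+2^{13}N_m\log_2(4T)/\epsilon_m\big).$$
The list used in Step 4 satisfies $V_Q(\pi)\le2^{-6}(\epsilon_m+\hat\Delta_m(\pi))$ for all $\pi$.

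**Lemma 3.2 (Prediction error).** On $\Gamma$, the invariant (5) holds in every epoch.

These lemmas give our two main theorems, which hold in every metric space under Assumption 2.1.

**Theorem 3.1.** With probability at least $1-\delta$, either version of Algorithm 1 has $Reg(T)=O(B_T)$, where
$$B_T=\inf_{0<\epsilon\le1}\Big\{T\epsilon+\frac{N(\epsilon)}{\epsilon}\,L\log T\Big\}.$$
On the same event, the plain version makes $O(B_T/L)$ oracle calls. Outside the oracle it uses $\mathrm{poly}(T)$ arithmetic operations, distance evaluations and policy evaluations.

**Theorem 3.2.** With probability at least $1-\delta$, the screened version satisfies
$$Reg(T)=O\Big(\inf_{0<\epsilon_0\le1}\Big\{T\epsilon_0+L\log T+L\log^2T\sup_{\epsilon_0\le\epsilon\le2}\frac{N^\circ(\epsilon)}{\epsilon}\Big\}\Big).$$
It makes $O(T\cdot P(\mathcal A,2\kappa/T))$ oracle calls, which is $O(T^2)$ for $\mathcal A=[0,1]$.

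Theorem 3.1 gives zooming rates under any of three conditions. The first bounds the policy zooming dimension. The second is a growth condition that need only hold on average over contexts. The third concerns the near-optimal actions of $f$.

**Corollary 3.1.** Let $\mathcal A\subset\mathbb R^p$, $z\in[0,p]$ and $c\ge1$. Suppose that one of the following holds.

(a) $\mathbb E\,P(\Pi_r(x),r)\le cr^{-z}$ for all $r\in(0,1]$.

(b) $\mathbb E\,d(\pi(x),\pi^*(x))\le c\,\Delta(\pi)^{1-z/p}$ for all $\pi\in\Pi$.

(c) $\pi^*(x)$ maximizes $f(x,\cdot)$ for every $x$, and $\mathbb E\,P(\{a:f(x,\pi^*(x))-f(x,a)\le r\},r)\le cr^{-z}$ for all $r\in(0,1]$.

Then $B_T=\tilde O\big(T^{\frac{z+1}{z+2}}L^{\frac1{z+2}}\big)$ whenever $T\ge L$, with constants depending on $c$ and $p$.

We next compare with [12] on $\mathcal A=[0,1]$. Their Lipschitz bound is
$$O\big(\inf_{\epsilon_0}\{T\epsilon_0+\psi(\epsilon_0)\log(|\Pi|T)\log(1/\epsilon_0)\}\big),\qquad\psi(\epsilon_0)=\sup_{\epsilon\ge\epsilon_0}\frac{\mathbb E\,P(\Pi_{12\epsilon}(x),\epsilon)}{\epsilon}.$$
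They also study *smoothed regret*, which needs no continuity assumption. For a bandwidth $h\in(0,1]$, each policy is evaluated by playing uniformly in $[\pi(x)-h,\pi(x)+h]\cap[0,1]$. Their bound has the same form, with $\psi$ replaced by $\theta_h(\epsilon_0)=\sup_{\epsilon\ge\epsilon_0}\mathbb E\,P(\Pi_{h,12\epsilon}(x),h)/\epsilon$. Here $\Pi_{h,\epsilon}(x)$ is defined using the gaps of the smoothed policies. Their packings allow equal distances, which can only enlarge $\psi$ and $\theta_h$.

**Corollary 3.2.** With probability at least $1-\delta$, the screened version has regret $O(\inf_{\epsilon_0\le1}\{T\epsilon_0+\psi(\epsilon_0)L\log^2T\})$. Without Assumption 2.1, it can be used to attain smoothed regret $O(\inf_{\epsilon_0\le1}\{T\epsilon_0+\theta_h(\epsilon_0)L\log^2T\})$ with $O(T/h)$ expected oracle calls.

**Minimax optimality.** Corollary 3.1 is optimal in both $T$ and $\log|\Pi|$, up to factors logarithmic in $T$.

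**Theorem 3.3.** Let $z\in[0,p]$, let $n\ge1$ be an integer, and let $T\ge\max\{32,4^{z+2}n\}$. There is a class with $\log|\Pi|\le np\log(2T)$ and a family of instances satisfying (a), (b) and (c) with $c=2^p$, such that every algorithm has expected regret at least $2^{-8}T^{\frac{z+1}{z+2}}n^{\frac1{z+2}}$ on some member of the family.

**Instance-wise optimality.** Fix any instance with $\mathcal A\subset\mathbb R^p$ in which $f$ is $\frac12$-Lipschitz and takes values in $[\frac14,\frac12]$. Attach to each context an independent uniform tag $v\in[0,1)$. For $\pi\in\Pi$ and a dyadic interval $I$ of length at least $1/T$, let $\pi_I$ follow $\pi$ when $v\in I$ and $\pi^*$ otherwise. These policies form a class $\Pi^+\supseteq\Pi$ of size at most $2T|\Pi|$.

Let $\mathcal F_\epsilon$ consist of the 1-Lipschitz Bernoulli mean rewards $f'$ on tagged contexts with $\mathbb E\sup_a|f'(x,v,a)-f(x,a)|\le6\epsilon$.

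**Theorem 3.4.** There is a constant $C_p$ such that the following hold for the class $\Pi^+$ and all $\epsilon\in[1/T,1]$.

(i) On each $f'\in\mathcal F_\epsilon$, with probability at least $1-\delta$, Algorithm 1 has regret at most $C_p\big(T\epsilon+N(\epsilon)L\log^2T/\epsilon\big)$.

(ii) If $N(\epsilon)\ge C_p(1+T\epsilon^2)\log_2(4/\epsilon)$, every proper algorithm has expected regret at least $T\epsilon$ on some $f'\in\mathcal F_\epsilon$.

Here $N$ is the average zooming number of the original instance.

Suppose the condition in (ii) holds at some $\epsilon\in[T^{-1/2},\frac12]$ and fails at $2\epsilon$. Then (i) gives regret $\tilde O(LT\epsilon)$ throughout $\mathcal F_\epsilon$, while even a proper algorithm that knows $f$ cannot beat $T\epsilon$ there. If the condition already fails at $T^{-1/2}$, then (i) gives $\tilde O(L\sqrt T)$. Some restriction such as properness is needed, since an unrestricted learner that knows $f$ may outperform every policy in the class.

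## 4 Examples

**Classes with local exceptions.** Let $x$ be uniform on $[0,1)$ and let $\mathcal A=[0,1]^p$ with the sup norm. Take any finite class $\Pi_0$, and let $f(x,a)=1-\|a-\pi^*(x)\|_\infty$ for an unknown $\pi^*\in\Pi_0$. Form $\Pi$ by also allowing each policy one exception: on one interval $[(i-1)/T,i/T)$, it may play a fixed point of the grid $\{0,1/T,\dots,1\}^p$. This adds $O(p\log T)$ to $\log|\Pi_0|$.

An exception costs at most $1/T$, so $\Pi_\epsilon(x)$ contains the whole grid for all $\epsilon\ge1/T$. Thus $\psi(\epsilon)\ge2^{-p}\epsilon^{-p-1}$ on $[1/T,1]$, and the bound in terms of $\psi$ is $\Omega(T^{(p+1)/(p+2)})$. Condition (b) holds with $z=0$ and $c=1$, so our regret is $\tilde O(\sqrt{T\log|\Pi|})$.

**Gap-dependent regret.** Take $K$ actions with the discrete metric. Suppose that $\Delta(\pi)\ge\Delta_0\,\mathbb P(\pi(x)\ne\pi^*(x))$ for all $\pi$. Define the policy disagreement coefficient
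$$\theta=\sup_{s>0}s^{-1}\,\mathbb P_x\big(\exists\pi:\ \mathbb P(\pi\ne\pi^*)\le s\text{ and }\pi(x)\ne\pi^*(x)\big).$$
By (1), $N^\circ(\epsilon)\le K\theta\epsilon/\Delta_0$. Theorem 3.2 gives regret $O((1+K\theta/\Delta_0)L\log^2T)$. This has the form of the bounds in [9, 10], without a model of the rewards.

## 5 Conclusion

An optimization oracle suffices for zooming with an arbitrary policy class, and the resulting bounds can be polynomially smaller than those previously known with unlimited computation.

Two questions remain. The bounds in Theorem 3.4 differ by a factor of $\log|\Pi|$ besides logarithms of $T$, and they concern an enlarged class. A sharp characterization for each fixed class is open. In addition, the number of oracle calls used for screening can be exponential in the action dimension. It would be useful to obtain Theorem 3.2 at the computational cost of the plain version.

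## A Proofs

### A.1 Notation and preliminary lemmas

Fix an exploration block and condition on the history at its start. Let $f_0(x)=0$ at active contexts and $f_0(x)=f(x,c(x))$ at inactive ones. Then
$$\big|\mathbb E[Y(a)\mid x]-f(x,a)+f_0(x)\big|\le u(x,a),\qquad\mathbb E[Y(a)^2\mid x]\le k_mu(x,a).\tag{6}$$
At inactive contexts, (6) follows directly from Assumption 2.1. At active contexts, $\mathbb E[Y(a)\mid x]=\sum_iw_if(x,\pi_i(x))$. The weights sum to 1 and vanish beyond distance $\rho_Q(x,a)$, which gives the first bound. The second follows from $\sum_iw_i^2\le\max_iw_i\le\rho_Q(x,a)$. We also have $Y\in[0,k_m]$ and $u\in[0,2]$.

Write $\bar Y(\pi)$ and $\bar u(\pi)$ for the means of $Y(\pi(x))$ and $u(x,\pi(x))$. Write $\hat Y(\pi)$ and $\hat u(\pi)$ for their averages over the block.

**Lemma A.1.** With probability at least $1-\delta$, the following event $\Gamma$ holds. For every policy, each completed test block satisfies
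$$|\hat V_Q-V_Q|\le V_Q/2+4L/\ell_m,$$
and each completed exploration block satisfies
$$|\hat Y-\bar Y|\le\bar u+L/\ell_m,\qquad|\hat u-\bar u|\le\bar u/2+4L/\ell_m.$$

*Proof.* Let $Z\in[0,b]$ and $0<s\le1/b$. Since $e^t\le1+t+t^2$ for $t\le1$, we have $\mathbb Ee^{\pm sZ}\le\exp(\pm s\mathbb EZ+s^2\mathbb EZ^2)$. By Markov's inequality, the average of $n$ independent copies is within $s\mathbb EZ^2+L/(sn)$ of $\mathbb EZ$, except with probability $2e^{-L}$.

Apply this conditionally at the start of each block. Use $s=1/4$ for $\hat V_Q$ and $\hat u$, and use $s=1/k_m$ together with (6) for $\hat Y$. There are at most $T$ blocks, so the failure probability is at most $4T|\Pi|e^{-L}=\delta$. ∎

**Lemma A.2.** For every distribution $\mu$ and all $\epsilon,\xi>0$, some $S$ has $\mathbb E|S(x)|\le N(\epsilon)+\xi$ and distortion at most $2\kappa\max\{\epsilon,\Delta(\mu)\}$. The same holds for $N^\circ(\epsilon)$ with its restricted distortion. In particular, $N$ is nonincreasing.

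*Proof.* Let $s=\epsilon/\max\{\epsilon,\Delta(\mu)\}$. Apply Definition 2.1 to $s\mu+(1-s)\delta_{\pi^*}$, whose gap is at most $\epsilon$. The distortion under $\mu$ is at most $1/s$ times the distortion under this mixture. ∎

**Lemma A.3.** Let $\mathcal A\subset\mathbb R^p$, $\epsilon\le1$ and $D\ge1$. Suppose every $\mu$ with $\Delta(\mu)\le\epsilon$ admits an $S$ with $\mathbb E|S(x)|\le n$ and distortion at most $D\epsilon$. Then
$$N(\epsilon)\le n\,(1+4D/\kappa)^p\log_2(4/\epsilon).$$

*Proof.* Put $\eta=\kappa/D$. For each $s\in S(x)$ and each $0\le i\le\lceil\log_2(1/\epsilon)\rceil$, take a maximal $\eta2^{i-1}\epsilon$-separated subset of the actions $\pi(x)$ within $2^i\epsilon$ of $s$. A volume comparison bounds its size by $(1+4/\eta)^p$. The union $S'(x)$ of these sets satisfies
$$d(\pi(x),S'(x))\le\eta\max\{\epsilon,d(\pi(x),S(x))\}.$$
Its distortion is therefore at most $\eta(1+D)\epsilon\le2\kappa\epsilon$. ∎

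### A.2 Implicit optimization problem

The next lemma takes the place of the bound on an exploration set by the independence number.

**Lemma A.4.** Let $a_1,\dots,a_k$ be actions, and let $\rho_j$ be the radius (2) determined by the first $j$ of them. For every $J\subset\{2,\dots,k\}$ and every finite $S\subset\mathcal A$,
$$\sum_{j\in J}\rho_{j-1}(a_j)\le5\sum_{j\in J}d(a_j,S)+6|S|\log_2(4k).$$

*Proof.* We may assume $S\ne\emptyset$. Assign each $j\in J$ to a nearest point $s_j\in S$, and put $d_j=d(a_j,s_j)$. Then $\rho_{j-1}(a_j)\le d_j+\rho_{j-1}(s_j)$. Call $j$ *close* if $\rho_{j-1}(s_j)>4d_j$. It suffices to bound the sum of $\rho_{j-1}(s_j)$ over close indices by $6|S|\log_2(4k)$.

Fix $s\in S$ and $t=2^{-i}$ with $0\le i\le\lceil\log_2k\rceil$. Suppose that $n\ge1$ close indices assigned to $s$ have $\rho_{j-1}(s)\in(t,2t]$. All of them have $d_j<t/2$. At the last such index, each of the $n-1$ earlier ones contributes more than $t/2$ to the equation defining $\rho_{j-1}(s)$. Hence $n\le1+2/t$, and these radii sum to at most $2tn\le6$.

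Every radius in question lies in $(1/k,2]$, so summing over $s$ and $t$ completes the proof. ∎

*Proof of Lemma 3.1.* We drop the index $m$ from $\epsilon$, $\ell$, $r$, $\hat R$, $\hat\pi$ and $\hat\Delta$. Since $\hat R(\hat\pi)\ge\hat R(\pi^*)$, the invariant gives the first inequality below. Applying the invariant to $\hat\pi$ gives the second:
$$\Delta(\pi)\le\epsilon+\hat\Delta(\pi),\qquad\hat\Delta(\pi^*)\le\epsilon.\tag{7}$$
In the screened version, it follows that $C(x)\subset\Pi_{2\epsilon}(x)$ and $d(\pi^*(x),C(x))\le r$. The set $C(x)$ is also $r$-separated. So both versions have the following properties.

- (P1) If $\pi(x)\in U(x)$, then $(x,\pi)$ contributes to the distortion that defines $N_m$.
- (P2) At active contexts, $\pi^*(x)\in U(x)$. At inactive contexts, $d(\pi^*(x),c(x))\le r$.

**Step 1: regret per round.** By (7), $\Delta(\hat\pi)\le\epsilon$, which covers the test rounds. The gaps of the entries of the padded list sum to at most $G+k_m\epsilon\le2k_m\epsilon$. This covers the exploration rounds.

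**Step 2: observation.** Note that $4L/\ell\le\lambda\epsilon/4$. When the greedy search stops, $\hat V_Q(\pi)\le\lambda(\epsilon+\hat\Delta(\pi))$ for every $\pi$. On $\Gamma$,
$$V_Q(\pi)\le2\hat V_Q(\pi)+\lambda\epsilon/2\le2^{-6}(\epsilon+\hat\Delta(\pi)).$$
Padding the list does not increase $V_Q$.

**Step 3: length.** Let $(\pi_1,\dots,\pi_k)$ be the list before padding, or the current list if the horizon ends during the search. Then $k\le T$. Write $Q_j$ for its first $j$ entries, and put $G'=\sum_{j=2}^k(\epsilon+\hat\Delta(\pi_j))$, so that $G=\epsilon+G'$. We claim that
$$G'\le2^{13}N_m\log_2(4T).\tag{8}$$
This is trivial for $k=1$, so assume $k\ge2$. Because $\pi_j$ was appended, $\Gamma$ gives
$$\lambda(\epsilon+\hat\Delta(\pi_j))<\tfrac32V_{Q_{j-1}}(\pi_j)+\lambda\epsilon/4.$$
Rearranging and summing yields $\sum_{j=2}^kV_{Q_{j-1}}(\pi_j)\ge2^{-9}G'$.

Let $\mu$ be uniform on the entries $\pi_2,\dots,\pi_k$. By (7), $\max\{2\epsilon,\Delta(\mu)\}\le2G'/(k-1)$. By (P1) and Lemma A.2 at scale $2\epsilon$, there is an $S$ with $\mathbb E|S(x)|\le N_m+\xi$ and
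$$\sum_{j=2}^k\mathbb E\big[d(\pi_j(x),S(x));\ \pi_j(x)\in U(x)\big]\le4\kappa G'.$$
Apply Lemma A.4 at each context with $J=\{j\ge2:\pi_j(x)\in U(x)\}$, and take expectations. This gives
$$2^{-9}G'\le20\kappa G'+6(N_m+\xi)\log_2(4T).$$
Since $20\kappa\le2^{-10}$, letting $\xi\to0$ proves (8).

Finally, at most $k\le\lceil G/\epsilon\rceil$ test blocks are started. Hence $T_m\le2\ell\lceil G/\epsilon\rceil\le2\ell(2+G'/\epsilon)$. ∎

### A.3 Prediction error

*Proof of Lemma 3.2.* The invariant holds for $m=1$, because all gaps are at most 1. Assume it for a completed epoch $m$.

By (6), $|\bar Y(\pi)-R(\pi)+\mathbb Ef_0|\le\bar u(\pi)$. Since $\hat R_{m+1}=\hat Y-4\hat u$, the event $\Gamma$ gives, for every $\pi$,
$$-8\bar u(\pi)-\frac{17L}{\ell_m}\ \le\ \hat R_{m+1}(\pi)-R(\pi)+\mathbb Ef_0\ \le\ \frac{17L}{\ell_m}.$$
Using the lower bound for $\pi^*$ and the upper bound for $\pi$, we obtain
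$$\hat R_{m+1}(\pi^*)-\hat R_{m+1}(\pi)\ge\Delta(\pi)-8\bar u(\pi^*)-34L/\ell_m.$$
By (P2), (7) and Lemma 3.1,
$$\bar u(\pi^*)\le V_Q(\pi^*)+r_m\le(2^{-5}+2\kappa)\epsilon_m.$$
The total error is at most $(\tfrac14+16\kappa+34\cdot2^{-12})\epsilon_m\le\epsilon_{m+1}$. ∎

### A.4 Regret bounds

*Proof of Theorems 3.1 and 3.2.* A completed epoch $m$ has at least $2^m$ rounds. So there are at most $1+\log_2T$ epochs, and $\epsilon_m\ge1/T$ in each. On $\Gamma$, Lemmas 3.1 and 3.2 give
$$Reg(T)\le2\sum_m\epsilon_mT_m,\qquad\epsilon_mT_m=O\Big(L+\frac{N_m}{\epsilon_m}L\log T\Big).$$
Fix $\epsilon_0\in(0,1]$. The epochs with $2\epsilon_m<\epsilon_0$ contribute at most $T\epsilon_0$. Bounding each remaining epoch by the supremum proves the regret bound of Theorem 3.2.

For those remaining epochs, Lemma A.2 also gives $N_m\le N(\epsilon_0)$, and their values of $1/\epsilon_m$ sum to at most $4/\epsilon_0$. Since $N\ge1$, we obtain $\sum_m\epsilon_mT_m=O(B_T)$. This proves the regret bound of Theorem 3.1.

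The plain version calls the oracle once per epoch and once per completed test block. The total is at most $\sum_m(1+T_m/\ell_m)=O(B_T/L)$. Store the padding as a multiplicity. Then each radius is computed by sorting at most $T$ distances, so the remaining work is polynomial in $T$. Screening adds $|C(x_t)|+1\le P(\mathcal A,2\kappa/T)+1$ calls in round $t$. ∎

*Proof of Corollary 3.1.* Fix $\epsilon\le1$ and $\mu$ with $\Delta(\mu)\le\epsilon$.

Under (a) or (c), consider the scales $r=\min\{1,2^i\epsilon\}$ for $0\le i\le\lceil\log_2(1/\epsilon)\rceil$. At each scale, take a maximal $r$-separated subset of the set named in the condition, and let $S(x)$ be their union. Then $\mathbb E|S(x)|\le c\epsilon^{-z}\log_2(4/\epsilon)$. Moreover, $d(\pi(x),S(x))\le\max\{\epsilon,2g\}$, where $g=\Delta(\pi)$ under (a) and $g=f(x,\pi^*(x))-f(x,\pi(x))$ under (c). In both cases $g\ge0$ has mean $\Delta(\mu)$, so the distortion is at most $3\epsilon$.

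Under (b), take $S(x)=\{\pi^*(x)\}$. By Jensen's inequality, its distortion is at most $D\epsilon$ with $D=c\epsilon^{-z/p}$.

In all three cases, Lemma A.3 gives $N(\epsilon)=O(\epsilon^{-z}\log^2(4/\epsilon))$. Choose $\epsilon=(L/T)^{1/(z+2)}$. ∎

*Proof of Corollary 3.2.* For $B\subset[0,1]$ we have $P(B,\kappa\epsilon)\le(1+2/\kappa)P(B,\epsilon)$. The first claim follows from (1), Theorem 3.2 and $\psi(\epsilon_0)\ge1$.

For the second claim we use correlated sampling [5]. Append to each context an independent sequence $\omega$ of i.i.d. uniform points of $[0,1]$. Let $\phi_\omega(a)$ be the first of these points within $h$ of $a$. The policy $(x,\omega)\mapsto\phi_\omega(\pi(x))$ has exactly the smoothed value of $\pi$.

Run the screened algorithm on these policies with the discrete metric, under which Assumption 2.1 is automatic. The original oracle serves the new class after each $g_s$ is composed with $\phi_{\omega_s}$.

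We claim that $\mathbb E_\omega|\phi_\omega(B)|\le22P(B,h)$ for all $B\subset[0,1]$. Let $s$ belong to a maximal $h$-separated subset of $B$, and divide $I=[s-2h,s+2h]\cap[0,1]$ into eight equal pieces. If $|a-s|\le h$, the smoothing interval of $a$ lies in $I$ and has length at least $h$, so it contains a whole piece. Thus $\phi_\omega(a)$ is among the points that have fallen in $I$ by the time all eight pieces are hit. The expected number of such points is $8\sum_{i=1}^8 1/i<22$. Summing over $s$ proves the claim. The argument also shows that a finite prefix of $\omega$ determines $\phi_\omega$.

By (1), the new problem has $N^\circ(\epsilon)\le22\,\mathbb E\,P(\Pi_{h,\epsilon}(x),h)$, and Theorem 3.2 gives the regret bound. The claim with $B=[0,1]$ gives $O(1/h)$ expected oracle calls per round. ∎

### A.5 Minimax optimality

*Proof of Theorem 3.3.* We follow the argument of [3]. Let $\epsilon=(n/T)^{1/(z+2)}\le1/4$ and $\beta=1-z/p$. Take
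$$\mathcal A=\{0,\epsilon,\dots,\lfloor\epsilon^{\beta-1}\rfloor\epsilon\}^p$$
with the sup norm. Its size $K$ satisfies $\max\{2,\epsilon^{-z}\}\le K\le2^p\epsilon^{-z}\le(2T)^p$.

Contexts are uniform on $\{1,\dots,n\}$, and $\Pi$ contains all maps. For $\sigma\in\Pi$, rewards are Bernoulli with mean $\frac12+\epsilon\mathbf 1\{a=\sigma(x)\}$, which is 1-Lipschitz.

For $r\in[\epsilon,1]$ we have $P(\mathcal A,r)\le(1+\epsilon^\beta/r)^p\le2^pr^{-z}$. For $r<\epsilon$ we have $P(\mathcal A,r)\le K\le2^pr^{-z}$. This gives (a) and (c). Condition (b) follows from
$$\mathbb E\,d(\pi(x),\sigma(x))\le\epsilon^\beta\,\mathbb P(\pi\ne\sigma)\le\Delta(\pi)^\beta.$$

Draw $\sigma$ uniformly and consider the first $T_0=\lfloor T/32\rfloor$ rounds. Fix a context $x$ and the values of $\sigma$ elsewhere. Let $\mathbb P_a$ be the law of the history when $\sigma(x)=a$, and let $\mathbb P_0$ be its law when all means at $x$ equal $\frac12$. By the chain rule,
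$$\frac1K\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{4\epsilon^2T_0}{nK}\le\frac18.$$
By Pinsker's inequality, the average total variation distance is at most $\frac14$. So, given $x_t=x$, the learner plays $\sigma(x)$ with probability at most $\frac1K+\frac14\le\frac34$. No round has negative regret, so the expected regret is at least $\epsilon T_0/4\ge2^{-8}\epsilon T$. ∎

### A.6 Instance-wise optimality

*Proof of Theorem 3.4(i).* Let $\mu$ be a distribution on $\Pi^+$ with gap at most $\epsilon$ under $f'$. Its gap under $f$ is at most $13\epsilon$. Each tag $v$ induces a distribution $\mu_v$ on $\Pi$, and $\mathbb E_v\Delta(\mu_v)\le13\epsilon$.

Apply Lemma A.2 to each $\mu_v$. This gives sets of mean size at most $2N(\epsilon)$ and distortion at most $28\kappa\epsilon\le\epsilon$. By Lemma A.3, the average zooming number of $(f',\Pi^+)$ at scale $\epsilon$ is $O(N(\epsilon)\log T)$. Theorem 3.1 completes the proof. ∎

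*Proof of Theorem 3.4(ii).* Values and gaps refer to $f$ unless stated otherwise. Put $\gamma(\pi)=24(\epsilon+\Delta(\pi))$.

**Step 1: a fractional exploration list.** For $q\in\mathbb R_+^\Pi$, let $\rho(x,a)\in(0,1]$ solve
$$\rho+\sum_\pi q(\pi)\big(\rho-d(a,\pi(x))\big)_+=1,\tag{9}$$
and let $V_q(\pi)=\mathbb E\rho(x,\pi(x))$. This radius is continuous in $q$ and 1-Lipschitz in $a$. Also $V_q(\pi)\le1/(1+q(\pi))$.

The map $q\mapsto(q+V_q-\gamma)_+$ therefore sends $[0,1+1/\epsilon]^\Pi$ continuously into itself. By Brouwer's theorem it has a fixed point $q$. At this point $V_q\le\gamma$, with equality on the support of $q$. Put $W=\sum_\pi q(\pi)\gamma(\pi)$.

**Step 2: $W$ is large.** At each context, scan the actions $\pi(x)$ in order of increasing radius, as in [15]. Keep $a$ unless an action already kept lies within $2\rho(x,a)$ of it. Call the resulting set $S(x)$. If $\Delta(\mu)\le\epsilon$, its distortion is at most $2\mathbb E_\mu V_q\le96\epsilon$.

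The balls of radius $\rho(x,s)$ around the kept actions $s$ are disjoint. Since the diameter is at most 1, each kept action except the first has radius below $\frac12$. For such an action, (9) and the Lipschitz property give
$$\frac12\le\sum_\pi q(\pi)\big(\rho(x,s)-d(s,\pi(x))\big)_+\le\sum_{\pi:\,d(s,\pi(x))\le\rho(x,s)}q(\pi)\,\rho(x,\pi(x)).$$
Summing over $s$ and taking expectations yields $\mathbb E|S(x)|\le1+2W$. By Lemma A.3 and the hypothesis on $N(\epsilon)$, a large enough $C_p$ ensures
$$W\ge2^{15}(1+T\epsilon^2).\tag{10}$$

**Step 3: the alternatives.** For $\pi$ in the support of $q$, let $s_\pi$ be the least power of two that is at least $24\epsilon/\gamma(\pi)$. Since $24\epsilon\le\gamma(\pi)\le1$, we have $s_\pi\in[1/T,1]$. For each dyadic interval $I$ of length $s_\pi$, define
$$b_{\pi,I}(x,v,a)=\tfrac12\,\mathbf 1\{v\in I\}\,\big(\tfrac14\rho(x,\pi(x))-d(a,\pi(x))\big)_+.$$
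This function is $\frac12$-Lipschitz and at most $\frac18$. Moreover, $\mathbb E\sup_ab_{\pi,I}=s_\pi\gamma(\pi)/8\le6\epsilon$. Hence $f+b_{\pi,I}\in\mathcal F_\epsilon$. Under this alternative, the value of $\pi_I$ exceeds $R(\pi^*)$ by
$$s_\pi\big(\gamma(\pi)/8-\Delta(\pi)\big)\ge s_\pi\gamma(\pi)/12\ge2\epsilon.\tag{11}$$

Let $\nu$ select $b=b_{\pi,I}$ with probability $q(\pi)/Z$, where $Z=\sum_\pi q(\pi)/s_\pi\ge W/(48\epsilon)$. The Lipschitz property of $\rho$ gives
$$b_{\pi,I}(x,v,a)\le\tfrac18\big(\rho(x,a)-d(a,\pi(x))\big)_+.$$
For each $\pi$, exactly one interval contains $v$. So (9) implies, at every $(x,v,a)$,
$$\mathbb E_\nu\,b\le\frac1{8Z},\qquad\mathbb E_\nu\,b^2\le\frac{\rho(x,a)}{64Z}.\tag{12}$$

**Step 4: change of measure.** We may assume that the algorithm has expected regret at most $T\epsilon$ under $f$. Every $\pi\in\Pi^+$ satisfies $\mathbb E\rho(x,\pi(x,v))\le24(\epsilon+\Delta(\pi))$, by averaging $V_q\le\gamma$ over the tag. Since the algorithm is proper,
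$$\mathbb E_f\sum_t\rho(x_t,a_t)\le48T\epsilon.$$
All means lie in $[\frac14,\frac58]$, where shifting a Bernoulli mean by $b$ gives KL divergence at most $6b^2$. By (12) and the chain rule,
$$\mathbb E_\nu\,\mathrm{KL}(\mathbb P_f\|\mathbb P_{f+b})\le216\,T\epsilon^2/W.$$

Let $X_b=\sum_t\mathbb E_{x,v}\,b(x,v,\pi_t(x,v))$. This is a function of the history with values in $[0,6T\epsilon]$. By (12), Pinsker's inequality and (10),
$$\mathbb E_\nu\mathbb E_{f+b}X_b\le\frac T{8Z}+6T\epsilon\sqrt{\frac{108\,T\epsilon^2}W}\le T\epsilon\Big(\frac6W+66\sqrt{\frac{T\epsilon^2}W}\Big)\le T\epsilon.$$
Each $\pi_t$ has $R(\pi_t)\le R(\pi^*)$. By (11), the regret under $f+b$ is therefore at least $2T\epsilon-X_b$. Its expectation, averaged over $\nu$, is at least $T\epsilon$. ∎

## B Additional Algorithms

> **Algorithm 2: Screening a context $x$ in epoch $m$**
>
> 1. Set $C=\emptyset$.
> 2. Use the oracle to find a policy $\pi$ maximizing $\hat R_m(\pi)-2\cdot\mathbf 1\{d(\pi(x),C)\le r_m\}$.
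> 3. If $d(\pi(x),C)>r_m$ and $\hat\Delta_m(\pi)\le\epsilon_m$, add $\pi(x)$ to $C$ and return to Step 2.
> 4. Output $C(x)=C$.

The penalty 2 exceeds $\epsilon_m$. So whenever some policy with $\hat\Delta_m\le\epsilon_m$ has no neighbor in $C$, the oracle returns one of smallest estimated gap. On termination, $C(x)$ is nonempty and $r_m$-separated, and it lies within $r_m$ of the action of every policy with $\hat\Delta_m\le\epsilon_m$.
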